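# The Price of Unknown Geography in Caches with Small Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache with a small population sees too few requests to learn what is popular around it, and the operator does not know which other caches have similar audiences. We determine how much hit probability this ignorance costs. We consider $L$ caches with free updates, under shot noise traffic with a known power law of exponent $\alpha\in(0,1)$. Each content is spread over the caches by a random profile, independent of its global popularity. The law of the profile is unknown. It is arbitrary, except that local popularity stays within fixed factors of its network average.

From a log of $nL$ past contents, that is, $O(n)$ requests per cache, a polynomial-time policy comes within $O(n^{-\max(\alpha,1/2)})$ of the optimal policy that knows this law, up to terms that vanish as the number and size of the caches grow. No clusters, low rank or smoothness are assumed. For $\alpha\ne1/2$ we prove a matching lower bound, provided that the log is at least as large as the live catalog and that a cache holds less than an explicit fraction of that catalog. For $\alpha>1/2$, the Zipf exponent is thus the optimal learning exponent. If local popularity is allowed to vanish, the optimal rate drops to $\Theta((\log n)^{-1/\alpha})$.

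## I. Introduction

Caches at base stations serve few users, and most contents lose their appeal before any one cache has gathered useful statistics about them. Leconte et al. [1] identified two competing remedies. Pooling the requests of all caches detects popular contents quickly, but it hides local tastes. Local estimates preserve these tastes, but they come too late.

The compromise in [1] is to pool requests within clusters of similar caches. Its analysis assumes a one-dimensional similarity model in which the position of every cache is known. The problem of finding the similarities from the requests is explicitly left aside. An operator knows neither the positions nor the model, which leads to our question: *how many requests per cache does it take to do as well as a controller that knows the entire geography of demand?*

### A. Filling a Cache That Has Seen Almost Nothing

Suppose that a cache has room for $C$ contents and has received far fewer than $C$ requests in its whole history. Nearly everything that it should store has never been requested there. The only clue to the local appeal of a new content is the list of other caches that have asked for it.

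To interpret such a list, one must know how tastes are correlated across caches. There are about $L^2$ pairwise correlations, $L^3$ correlations of triples, and so on. A log whose size is proportional to $L$ therefore seems to call for a strong structural assumption. We show that upper and lower bounds on local popularity are enough.

### B. Related Work

We use the shot noise model of [2] in the form studied in [1], with Zipf-like popularity [3]. When the traffic law is known, it is optimal to store the contents with the largest conditional request rates [1], [4]. This policy is our benchmark.

Online caching algorithms need no traffic model [5], [6]. For one cache, their optimal regret after $t$ requests is of order $\sqrt{Ct}$, measured against the best static placement. This guarantee becomes useful only after the cache has received order $C$ requests.

Statistically, the origins of the requests for a content are a short sample from a random distribution on $L$ points. Learning such mixtures is studied in [7]–[9], where spectral methods are applied to pairs of samples. The sample sizes there grow with the number of components or the dimension of the mixture. Spectral matrix estimation [10] needs approximately low rank to recover the entries of a matrix. Competing with a Bayes rule whose prior is unknown is the empirical Bayes problem [11]; see [12] for recent Poisson results in fixed dimension. Here the dimension is $L$, the rank is unrestricted, and the sample size is linear in $L$. We know of no earlier matching bounds in this setting.

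We borrow several tools. Trimming a sparse random matrix to control its spectrum goes back to [13], and we use a theorem of [14]. The principle that a weak matrix norm controls averages of products comes from weak regularity [15]. Obtaining fast rates from a margin condition follows [16], and our lower bound uses Assouad's hypercube method [17].

### C. Our Contribution

We propose the *Template* policy. It fits geographic profiles to the most requested contents in the log and uses them as a prior for new contents. The fitted profiles may all be inaccurate. We show that accuracy in spectral norm is sufficient for prediction, and that it can be reached with a number of requests per cache that does not depend on $L$.

Assume that local popularity stays within fixed factors of its network average, and that caches are many and large. With $O(n)$ requests per cache, the policy loses $O(n^{-\max(\alpha,1/2)})$ in hit probability (Theorem 1). Under the two conditions stated in the abstract, no policy has a better exponent (Theorem 2). At $\alpha=1/2$ our bounds differ by a factor $\sqrt{\log n}$.

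The exponent comes from a division of labor. Very popular contents are stored everywhere, so their geography does not affect their own placement. Their requests, however, reveal the geography that is needed to place the other contents. This division breaks down if a popular content can have no audience at some caches, and the optimal rate is then logarithmic (Theorem 3).

## II. Requests With Unknown Geography

**Contents.** Contents appear according to a Poisson process of rate $\lambda$, and each is alive for a time $T$. Their global popularities $\mu_m$ are independent, with
$$\mathbb P(\mu_m>x)=(\mu_0/x)^{1/\alpha},\qquad x\ge\mu_0=(1-\alpha)\bar\mu .$$
Here $\bar\mu$ is the mean popularity and $\alpha\in(0,1)$ is the Zipf exponent.

**Geography.** Fix $0\le b<1<B$ and write $[L]=\{1,\dots,L\}$. A *profile* is a function $p$ on $[L]$ such that
$$b\le p(l)\le B,\qquad \frac1L\sum_l p(l)=1 .$$
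Each content draws a profile $p_m$ from a law $G$, independently of everything else. We call $G$ the *geography*, and allow every law on profiles.

While content $m$ is alive, cache $l$ receives requests for it as a Poisson process of rate $\mu_mp_m(l)/L$. Equivalently, requests occur at rate $\mu_m$, and their *origins* are independent, each equal to $l$ with probability $p_m(l)/L$.

For given cache positions, the correlated model of [1] is a special case. If its kernel $g$ is positive, one may take $b=\min g/\max g$ and $B=1/b$. Kernels that vanish somewhere require $b=0$.

**Information.** The controller knows $\lambda,T,\alpha,\bar\mu,b,B$, but not $G$. It observes the ages and past requests of all live contents. It also holds a *log* with all the requests for $M=nL$ expired contents, where $n\ge1$. On average, a cache contributes $\bar\mu Tn$ requests to the log.

**Objective.** Each cache holds $C=\gamma_c\lambda T$ contents, where $\gamma_c\in(0,1)$ is fixed. As in the analysis of [1], updates are free, so we study a single instant. If $y_{ml}$ indicates that cache $l$ stores the live content $m$, the hit probability of a policy $\pi$ is
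$$h^\pi(G)=\frac1{\lambda T\bar\mu}\,\mathbb E\Big[\frac1L\sum_l\sum_m y_{ml}\,\mu_m p_m(l)\Big].$$

**Conventions.** Constants $c,c'$ are positive, may change from line to line, and depend only on $\alpha,\bar\mu,T,\gamma_c,b,B$. Constants $c_k$ may also depend on $k$.

A *typical content* has an age $\tau$ uniform on $[0,T]$, a current request count $N$, and a lifetime count $N^\circ$. Both $\mathbb P(N\ge j)$ and $\mathbb P(N^\circ\ge j)$ are of order $j^{-1/\alpha}$. By the Mecke formula [18], the expectation of a sum over live contents is $\lambda T$ times the expectation for a typical content added independently to the system.

## III. Cache Hit Rate With Estimated Geography

### A. Hit Rate Optimization With Known Geography

The estimate of global popularity used in [1] is
$$\widehat\mu_k(\tau)=\mathbb E[\mu\mid N=k,\tau]=\frac{\mathbb E[\mu^{k+1}e^{-\mu\tau}]}{\mathbb E[\mu^ke^{-\mu\tau}]}.$$
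It is strictly decreasing in $\tau$, and it increases to infinity with $k$. We write $\widehat\mu=\widehat\mu_N(\tau)$.

The first $k$ origins $x=(x_1,\dots,x_k)$ of a content have density
$$f_k(x)=\mathbb E_G[p(x_1)\cdots p(x_k)]$$
with respect to the uniform law on $[L]^k$. In tensor notation, $f_k=\mathbb E[p^{\otimes k}]$, with $f_0=1$. For a content with these origins, the conditional mean of $\mu p(l)$ is the *score*
$$s=\widehat\mu_k(\tau)\,q(l\mid x),\qquad q(l\mid x)=\frac{f_{k+1}(x,l)}{f_k(x)}. \tag{1}$$

A controller that knows $G$ acts optimally by storing the $C$ largest scores in each cache. We call it the *oracle* and denote its hit probability by $h^*(G)$. It does at least as well as every global, local or clustered policy of [1], even when that policy is given the cache positions. The price of unknown geography is
$$\mathcal R=\inf_\pi\sup_G\,\big(h^*(G)-h^\pi(G)\big).$$

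### B. Template Policy

For a $J\times L$ matrix $Z$, let $\|Z\|_{\rm sp}$ be its largest singular value divided by $\sqrt{JL}$.

For an $L\times L$ matrix of counts $X$ and a number $\nu\ge1$, define $\operatorname{Trim}(X,\nu)$ in three steps. Set to zero every row whose sum exceeds $2B^2\nu$. Then set to zero every column whose remaining sum exceeds $2B^2\nu$. Finally, replace every positive entry by $L/\nu$.

---

**Template Policy (TP).**

**Sketch, if $\alpha>1/2$.**

1. Select the $J=L$ most requested contents in the log. Let $N_*$ be the smallest of their counts, and set $\nu=\min\{N_*/(2B^2),L^{2/3}\}$.
2. Draw independent $Q_j\sim\text{Poisson}(\nu)$. Let $X_{jl}$ count the origins equal to $l$ among the first $Q_j$ requests for the $j$th selected content.
3. Set $\widetilde P=\operatorname{Trim}(X,\nu)$. A row with $Q_j>N_*$ is erased by trimming, so missing requests are never needed.

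**Sketch, if $\alpha\le1/2$.**

1. Split the log into two halves. Let $M_2$ be the number of contents in the first half with at least two requests, and set $\nu=\min\{M_2/(2L),L^{2/3}\}$.
2. Draw $Q\sim\text{Poisson}(\nu L)$. Among the first $Q$ of these contents, let $X_{ll'}$ count those whose first two origins are $(l,l')$. Set $X=0$ if $Q>M_2$.
3. Let $\Pi$ project onto the top $\lceil L^{\alpha/4}\rceil$ right singular vectors of $\operatorname{Trim}(X,\nu)$.
4. Select the $J=\lceil\sqrt L\rceil$ most requested contents in the second half, and let $N_*$ be the smallest of their counts. Let $e_j(l)$ be $L$ times the fraction of requests for the $j$th one that came from $l$. Row $j$ of $\widetilde P$ is $\Pi e_j$.

In both cases, break ties by arrival order. Set $\widetilde P=0$ if $\nu<1$, if $N_*=0$, or if fewer than $J$ contents are available.

**Fit.** Among the matrices whose rows are profiles, choose $\widehat P$ minimizing $\|\widehat P-\widetilde P\|_{\rm sp}$. Its rows $\widehat p_1,\dots,\widehat p_J$ are the *templates*.

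**Caching Vector.** Give a content of age $\tau$ with origins $x_1,\dots,x_k$ the score
$$\widehat s=\widehat\mu_k(\tau)\,\widehat q(l\mid x),\qquad \widehat q(l\mid x)=\frac{\sum_j\widehat p_j(l)\prod_i\widehat p_j(x_i)}{\sum_j\prod_i\widehat p_j(x_i)},$$
with $\widehat q=1$ if the denominator vanishes. Each cache stores its $C$ largest scores.

---

The fit is a semidefinite program. Solving it to additive accuracy $1/L$ does not affect our bounds, so the policy runs in polynomial time. Define
$$\beta=\max\{\alpha,1/2\},\qquad \delta=\begin{cases}2/3,&\alpha>1/2,\\ \alpha/4,&\alpha\le1/2.\end{cases}$$

**Theorem 1 (Popular Contents Teach the Geography).** *Let $b>0$. For all $L$, $C$ and $n\ge1$, and for every geography $G$,*
$$h^*(G)-h^{\rm TP}(G)\le c\,\big(n^{-\beta}+L^{-\delta}+2^{-C}\big).$$

*Proof.* See Appendix A.

For $\alpha>1/2$, the exponent arises as follows. Each of the $L$ most popular contents in the log has at least order $n^\alpha$ requests. Their matrix of profiles is therefore known in spectral norm to accuracy $n^{-\alpha/2}$. This accuracy passes to each density $f_k$, and hence to the scores. Finally, a score error of size $\varepsilon$ misplaces only a fraction $O(\varepsilon)$ of the contents, each at a cost $O(\varepsilon)$.

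## IV. Limits of Learning From the Log

### A. No Policy Learns Faster

Let $k_0=\lceil1/\alpha\rceil-1\ge1$. We use two conditions:
$$\lambda T\le M,\qquad \gamma_c<\mathbb P(N\ge k_0). \tag{2}$$
The first prevents the live catalog from serving as a much larger log. The second ensures that the origins of requests affect some placement decisions. For $\alpha\ge1/2$, it says that a cache is smaller than the mean number of live contents that have been requested somewhere. It holds for the parameters $\alpha=0.8$, $\bar\mu=20$, $T=1$, $\gamma_c=0.1$ used in [1], for which $\mathbb P(N\ge1)>3/4$.

**Theorem 2 (The Exponent Is Optimal).** *Assume (2) and let $L$ be even. If $\alpha\neq1/2$, then*
$$\mathcal R\ge c\,n^{-\beta}-c'\big(L^{-1/2}+C^{-1/2}\big).$$
*If $\alpha=1/2$, the same holds with $(n\log 2n)^{-1/2}$ in place of $n^{-\beta}$.*

*Proof.* See Appendix B.

By the *many caches regime* we mean that $n$ is fixed while $C$ and the even integer $L$ tend to infinity, with $\lambda T\le M$. Suppose that $b>0$, $\alpha\ne1/2$ and (2) holds. In this regime, Theorems 1 and 2 give
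$$c\,n^{-\max(\alpha,1/2)}\le\liminf\mathcal R\le\limsup\mathcal R\le c'\,n^{-\max(\alpha,1/2)} .$$

### B. Contents That Vanish Locally

If $b=0$, the oracle can save space by withholding a very popular content from caches where it has no audience. Learning to do so is much harder.

**Theorem 3 (Background Popularity Is Needed).** *Let $b=0$ and $B\ge2$. For every sufficiently large $n$, in the many caches regime,*
$$c\,(\log n)^{-1/\alpha}\le\liminf\mathcal R\le\limsup\mathcal R\le c'\,(\log n)^{-1/\alpha}.$$
*The upper bound is attained by TP, modified to give priority to contents with at least $\lfloor\log n/(4\log B)\rfloor$ requests.*

*Proof.* See Appendix C.

## V. Conclusions

In a network of many large caches with bounded profiles, a fixed number of requests per cache is enough to approach the oracle to any given accuracy. Neither the positions of the caches nor a model of their similarity is needed. When profiles are also bounded away from zero and (2) holds, the optimal learning exponent is $\max(\alpha,1/2)$.

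These results determine rates, not practical sample sizes. Our constant in Theorem 1 is exponential in the number of requests after which a content is stored everywhere. We have also assumed free updates, a fixed geography, and profiles independent of global popularity. The last assumption is what allows popular contents to inform the placement of the others. Relaxing these assumptions, and closing the gap at $\alpha=1/2$, remain open.

## Appendix A: Proof of Theorem 1

We first bound the error of the templates, then the error of the densities, and finally the loss in hit probability.

For functions on $[L]^k$, the norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2$ under the uniform law. Thus $\|p\|^2\le B$ for every profile, and a matrix with rows $Z_j$ satisfies
$$\|Z\|_{\rm sp}^2=\max_{\|v\|=1}\frac1J\sum_j\langle Z_j,v\rangle^2\le\frac1J\sum_j\|Z_j\|^2 .$$

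Let $P$ be the matrix of the true profiles $p_1,\dots,p_J$ of the selected contents. Selection depends only on counts and arrival order, so these profiles are independent samples from $G$.

We use the following result [14, Theorem 2.1]. Consider a graph on $V$ vertices with independent edges and adjacency matrix $A$. Let $d$ be $V$ times the largest edge probability. With probability at least $1-1/V$, the following holds for every set of at most $10V/d$ vertices. If the weights of edges incident to this set are reduced, giving a matrix $A'$ of maximum degree $d'$, then the spectral norm of $A'-\mathbb EA$ is at most an absolute constant times $\sqrt d+\sqrt{d'}$.

**Lemma 4 (Trimming).** *Let $1\le\nu\le L^{2/3}$. Suppose that $X$ has independent Poisson entries with $\mathbb EX=(\nu/L)Z$, where the entries of $Z$ lie in $[0,B^2]$. Except with probability $c/\nu$,*
$$\|\operatorname{Trim}(X,\nu)-Z\|_{\rm sp}^2\le c/\nu .$$

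*Proof.* Put $D=B^2\nu$. Each row or column sum is Poisson with mean at most $D$, so it exceeds $2D$ with probability at most $e^{-D/3}$. By Markov's inequality, at most $10L/D$ rows and columns are erased, except with probability $De^{-D/3}\le c/\nu$.

Apply the cited result to the bipartite graph with entries $\min(X_{jl},1)$. Here $V=2L$, $d\le2D$ and $d'\le2D$, so the deviation is at most $c\sqrt D$, except with probability $1/(2L)\le1/\nu$.

Each entry of $\mathbb EX-\mathbb E\min(X,1)$ lies in $[0,(D/L)^2]$. This matrix has spectral norm at most $D^2/L\le c\sqrt\nu$. Adding the two bounds and rescaling proves the lemma. ∎

**Lemma 5 (Templates).** *For every $b\ge0$, we have $\mathbb E\|\widehat P-P\|_{\rm sp}^2\le c(n^{-\beta}+L^{-\delta})$.*

*Proof.* Since $P$ is feasible in the fit,
$$\|\widehat P-P\|_{\rm sp}\le\min\{B,\,2\|\widetilde P-P\|_{\rm sp}\}.$$
In particular, an exceptional event costs at most $B^2$ times its probability. We may assume that $n$ and $L$ exceed suitable constants.

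Recall that $\mathbb P(N^\circ\ge j)\ge cj^{-1/\alpha}$. For a small enough constant $c$, the number of counts that reach $\lfloor c(M'/J)^\alpha\rfloor$ among $M'\ge2J$ contents is binomial with mean at least $2J$. Chebyshev's inequality then shows that the $J$th largest count satisfies
$$\mathbb P\big(N_*<\lfloor c(M'/J)^\alpha\rfloor\big)\le2/J. \tag{3}$$

*Case $\alpha>1/2$.* Condition on the counts and the profiles. Extend each sequence of origins indefinitely by independent samples, which does not change $\widetilde P$. Then $X$ has independent Poisson entries with mean $(\nu/L)P$, and Lemma 4 bounds the conditional mean squared error by $c/\nu$. By (3), $\nu\ge c\min\{n^\alpha,L^{2/3}\}$ except with probability $2/L$.

*Case $\alpha\le1/2$.* By Chebyshev's inequality, $\nu\ge c\min\{n,L^{2/3}\}$ except with probability $c/L$. The event $Q>M_2$ has conditional probability at most $e^{-\nu L/3}$. Outside this event, $X$ agrees with a matrix of independent Poisson entries with mean $(\nu/L)f_2$.

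Put $S=\operatorname{Trim}(X,\nu)$ and $r=\lceil L^{\alpha/4}\rceil$. The matrix $f_2/L$ is positive semidefinite with trace at most $B$, so its $(r+1)$th eigenvalue is at most $B/r$. Weyl's inequality gives
$$\|f_2(I-\Pi)\|_{\rm sp}\le\min\{B,\ B/r+2\|S-f_2\|_{\rm sp}\}.$$
By Lemma 4, its expectation is at most $c(n^{-1/2}+L^{-\alpha/4})$. Moreover,
$$\|P(I-\Pi)\|_{\rm sp}^2\le\|f_2(I-\Pi)\|_{\rm sp}+\Big\|\frac1J\sum_jp_j^{\otimes2}-f_2\Big\|,$$
and the last term has expectation at most $B/\sqrt J$.

The second half of the log is independent of $\Pi$. Given its counts and profiles, $\langle e_j,v\rangle$ has mean $\langle p_j,v\rangle$ and variance at most $B/N_*$ for each unit vector $v$. Hence $\|\Pi(e_j-p_j)\|^2$ has conditional mean at most $rB/N_*$. By (3), $N_*\ge cL^{\alpha/2}$ except with probability $2/J$.

Row $j$ of $\widetilde P-P$ equals $\Pi(e_j-p_j)-(I-\Pi)p_j$. Combining the bounds on these two terms completes the proof. ∎

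**Lemma 6 (Spectral Accuracy Suffices).** *Let $\widehat f_k=\frac1J\sum_j\widehat p_j^{\otimes k}$. Then*
$$\mathbb E\|\widehat f_k-f_k\|^2\le c\,k^2B^k\,(n^{-\beta}+L^{-\delta}).$$

*Proof.* Put $Z=\widehat P-P$, and let $F_1,\dots,F_J$ be any functions on $[L]^{k-1}$. For a point $y$ and a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\Big(\frac1J\sum_j\langle Z_j,v\rangle F_j(y)\Big)^2\le\|Z\|_{\rm sp}^2\,\frac1J\sum_jF_j(y)^2 .$$
Maximizing over $v$ and then averaging over $y$, we obtain
$$\Big\|\frac1J\sum_jZ_j\otimes F_j\Big\|^2\le\|Z\|_{\rm sp}^2\,\frac1J\sum_j\|F_j\|^2. \tag{4}$$

This inequality is deterministic, so the $F_j$ may depend on the templates. Apply it, after permuting coordinates, to each term of
$$\widehat p_j^{\otimes k}-p_j^{\otimes k}=\sum_{i=1}^k\widehat p_j^{\otimes(i-1)}\otimes Z_j\otimes p_j^{\otimes(k-i)} .$$
It follows that
$$\Big\|\widehat f_k-\frac1J\sum_jp_j^{\otimes k}\Big\|\le kB^{(k-1)/2}\|Z\|_{\rm sp}.$$
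By independence, $\mathbb E\|\frac1J\sum_jp_j^{\otimes k}-f_k\|^2\le B^k/J$. Since $1/J\le L^{-\delta}$, Lemma 5 gives the claim. ∎

**Lemma 7 (Ages Spread the Scores).** *Fix $b_0>0$. For all real $z$, all $q\ge b_0$ and all $d\ge0$,*
$$\int_0^T\mathbb P(N=k\mid\tau)\,\widehat\mu_k(\tau)\,\mathbf 1\big\{|\widehat\mu_k(\tau)q-z|\le2d\,\widehat\mu_k(\tau)\big\}\,d\tau\le c_k\,d/b_0 .$$

*Proof.* Given $N=k$ and $\tau$, the density of $y=\log\mu$ is proportional to $\exp((k-1/\alpha)y-\tau e^y)$ on $y\ge\log\mu_0$. Its mode $y^*$ satisfies $\tau e^{y^*}\le T\mu_0+k$. On $[y^*,y^*+1]$, its logarithmic derivative is therefore at least $-\Lambda$, where $\Lambda=1/\alpha+e(T\mu_0+k)$. Integrating over this interval shows that the density is at most $2\Lambda$.

Consequently $|y-\log\widehat\mu_k(\tau)|>1/(8\Lambda)$ with conditional probability at least $1/2$. This gives $\operatorname{Var}(\mu\mid N=k,\tau)\ge\widehat\mu_k(\tau)^2/c_k$, and so
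$$-\frac{d}{d\tau}\log\widehat\mu_k(\tau)=\frac{\operatorname{Var}(\mu\mid N=k,\tau)}{\widehat\mu_k(\tau)}\ge\frac{\widehat\mu_k(\tau)}{c_k}.$$

If $d\le b_0/4$, the indicator confines $\log\widehat\mu_k(\tau)$ to an interval of length at most $8d/b_0$, and a change of variable proves the claim. If $d>b_0/4$, drop the indicator. The integral then equals $\mathbb P(N^\circ>k)\le4d/b_0$. ∎

**Proof of Theorem 1.** Fix a cache, and let $s_m$ and $\widehat s_m$ be the true and estimated scores there. By (1), the loss is determined by the difference between the sums of true scores stored by the oracle and by TP. This difference is zero if at most $C$ contents are alive.

Otherwise, let $\vartheta$ be the average of the $C$th and $(C+1)$th largest estimated scores. Call $m$ *contested* if $\vartheta$ lies between $s_m$ and $\widehat s_m$. Both policies store $C$ contents, so
$$\sum_m(y^*_m-y_m)s_m=\sum_m(y_m^*-y_m)(s_m-\vartheta)\le\sum_{m\text{ contested}}|s_m-\widehat s_m|. \tag{5}$$

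Let $z_m$ be the $C$th largest estimated score among the contents other than $m$. The midpoint of $\widehat s_m$ and $z_m$ lies between $\widehat s_m$ and $\vartheta$. Hence every contested content satisfies
$$|\widehat s_m-z_m|\le2|\widehat s_m-\vartheta|\le2|\widehat s_m-s_m|. \tag{6}$$

Choose a constant $K$ such that $\varepsilon:=B\bar\mu/(b\,\widehat\mu_K(T))\le\gamma_c/8$. We split (5) at $K$ requests.

*Contents with at least $K$ requests.* Both scores of such a content are at least $b\,\widehat\mu_K(T)$. If it is contested, then at least $C-1$ other contents have $\widehat\mu\ge(b/B)\widehat\mu_K(T)$. The number of such other contents is Poisson, with mean at most $\varepsilon\lambda T\le C/8$ by Markov's inequality. It reaches $C-1$ with probability at most
$$\exp\big((e-1)C/8-C+1\big)\le3\cdot2^{-C}.$$
Since $|s-\widehat s|\le B\widehat\mu$, the Mecke formula bounds the resulting loss in hit probability by $c2^{-C}$.

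*Contents with $k<K$ requests.* Put $d=|q(l\mid x)-\widehat q(l\mid x)|$, so that $|s-\widehat s|=\widehat\mu_k(\tau)d$. Given $N=k$, the variables $d$, $\widehat q$ and $z_m$ are independent of the age of the typical content. By (6) and Lemma 7 with $b_0=b$, the loss averaged over caches is at most $c_k\mathbb E[d^2]$. Here $l$ is uniform and $x$ has density $f_k$.

We have the identity
$$f_k\,(q-\widehat q)=(f_{k+1}-\widehat f_{k+1})+\widehat q\,(\widehat f_k-f_k). \tag{7}$$
Since $f_k\ge b^k$ and $\widehat q\le B$, it gives
$$\mathbb E[d^2]\le2b^{-k}\big(\mathbb E\|\widehat f_{k+1}-f_{k+1}\|^2+B^2\,\mathbb E\|\widehat f_k-f_k\|^2\big).$$
Applying Lemma 6 and summing over $k<K$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We draw a geography at random and compare all policies with one that ignores geography. The oracle will gain order $1/r$ over this baseline, where $r$ is of order $n^\beta$. Any policy that must learn will gain much less.

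### The baseline

The law of $\widehat\mu$ has no atoms, so there is a $\theta>0$ with $\mathbb P(\widehat\mu>\theta)=\gamma_c$. Put
$$h_0=\mathbb E[\widehat\mu\,\mathbf 1\{\widehat\mu>\theta\}]/\bar\mu .$$
This is the limiting hit probability of the global age-based threshold policy of [1].

By (2), $\theta>\widehat\mu_{k_0}(T)$. Also $\widehat\mu_{k_0}(\tau)\to\infty$ as $\tau\to0$, because $\mathbb E\mu^{k_0}<\infty=\mathbb E\mu^{k_0+1}$. Therefore
$$\theta=\widehat\mu_{k_0}(\tau_0)\quad\text{for some }\tau_0\in(0,T).$$

### The random geography

Let $a=\min\{1/2,1-b,B-1\}$, and let $r$ be an integer with $4\le r\le L$. Group the caches into pairs $\{l,\bar l\}$. Independently for each pair, draw $\omega_l$ uniformly from $\{\pm1\}^r$ and set $\omega_{\bar l}=-\omega_l$. A content draws $z$ uniformly from $\{\pm1\}^r$ and receives the profile
$$p_z(l)=1+a\sin(\omega_l\cdot z/\sqrt r).$$
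These are valid profiles, with $p_z(l)+p_z(\bar l)=2$ and $f_1=1$.

Write $z_S=\prod_{j\in S}z_j$. Expanding the complex exponential coordinate by coordinate gives
$$\sin(\omega\cdot z/\sqrt r)=\sum_{|S|\text{ odd}}w_S\,\omega_Sz_S,\qquad |w_S|=\sin^{|S|}(r^{-1/2})\cos^{r-|S|}(r^{-1/2}).$$
In particular, $w_S^2\le r^{-|S|}$, and $w_S^2\ge c/r$ for singletons. Define
$$\kappa(z,z')=a^2\sum_{|S|\text{ odd}}w_S^2\,z_Sz'_S .$$
Then $\mathbb E_\omega[p_z(l)p_{z'}(l)]=1+\kappa(z,z')$ and $f_2(l,l')=1+\kappa(\omega_l,\omega_{l'})$.

If $z$ and $z'$ differ in $i$ coordinates, the product formula for sines gives
$$\kappa(z,z')=\tfrac{a^2}{2}(\rho^i-\rho^{r-i}),\qquad\rho=\cos(2/\sqrt r)\in[1-2/r,1].$$
Hence $|\kappa(z,z')|\le|z\cdot z'|/r$. For independent uniform arguments we also have $\mathbb E\kappa^2=a^4\sum_Sw_S^4\ge c/r$. Therefore
$$\mathbb E|\kappa|^3\le c'r^{-3/2},\qquad \mathbb E|\kappa|\ge\frac{(\mathbb E\kappa^2)^2}{\mathbb E|\kappa|^3}\ge c\,r^{-1/2}. \tag{8}$$

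Fix a cache $l$. Unless stated otherwise, expectations below include the draw of $\omega$.

### Step 1: The oracle gains order $1/r$

For a content with first origin $x_1$, put $\zeta=\operatorname{sign}\kappa(\omega_l,\omega_{x_1})$. The pairing of caches gives $\mathbb E[\zeta\mid\omega]=0$. By (8),
$$\mathbb E[\zeta\,p(l)]=\frac1L\sum_{l'}\mathbb E|\kappa(\omega_l,\omega_{l'})|\ge c\,r^{-1/2}.$$

Let $u(t)=\mathbb P(N=k_0,\tau\le t)$ and $u_0=u(\tau_0)$. The baseline selects a content with $k_0$ requests when $u(\tau)<u_0$. Change this rule to $u(\tau)<u_0+\varepsilon\zeta$, for a small $\varepsilon$, and keep the baseline rule for all other contents. Given $\omega$, the selection probability is still $\gamma_c$.

Define $\Psi$ by $\Psi(u(t))=\mathbb E[\widehat\mu\,\mathbf 1\{N=k_0,\tau\le t\}]$. This function is smooth near $u_0$, and $\Psi'(u_0)=\theta$. The expected selected popularity increases by
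$$\mathbb E\big[p(l)\big(\Psi(u_0+\varepsilon\zeta)-\Psi(u_0)\big)\big]\ge c\,\varepsilon r^{-1/2}-c'\varepsilon^2 .$$
Taking $\varepsilon$ to be a small multiple of $r^{-1/2}$ makes this at least $c/r$.

To respect the capacity, keep a uniform subset of $C$ selected contents whenever there are more. The number $H$ of other selected contents is Poisson with mean $C$. A selected content is thus dropped with probability at most $\mathbb E(H+1-C)_+/C\le2/\sqrt C$. We conclude that
$$\mathbb E\,h^*(G)\ge h_0+c/r-2/\sqrt C. \tag{9}$$

### Step 2: The requests say little about $\omega_l$

Let $\mathcal F$ contain the signs of all other pairs of caches. Let it also contain the complete lifetime records of the logged contents and of the live contents other than the typical one. By (2), the expected number of these contents is at most $2nL$. Put $v=\mathbb E[\omega_l\mid\mathcal F]$, and let $|\cdot|$ be the Euclidean norm. We claim that
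$$\mathbb E|v|^2\le c\,n\,\mathbb E\big[N^\circ\min(1,N^\circ/r)\big]. \tag{10}$$

Let $P_\omega$ be the law of these records, and let $P_\omega^j$ be their law after flipping coordinate $j$ of $\omega_l$ and $\omega_{\bar l}$. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Revealing the other coordinates of $\omega_l$ and using Jensen's inequality, we get
$$\mathbb Ev_j^2\le\mathbb E\int\frac{(dP_\omega-dP^j_\omega)^2}{2(dP_\omega+dP^j_\omega)}\le\mathbb E\,\mathsf H^2(P_\omega,P_\omega^j).$$

The number of contents, their counts and their request times have a law that does not depend on $\omega$, so we may condition on them. Since $\mathsf H^2$ is subadditive over products, it suffices to treat one content with $k\ge1$ requests.

Replace every origin in $\{l,\bar l\}$ by a star, and call the resulting sequence $\bar x$. The joint law of $(z,\bar x)$ does not depend on $\omega_l$. The number $U$ of stars is $\text{Binomial}(k,2/L)$. Given $z$ and $\bar x$, each star equals $l$ independently with probability $p_z(l)/2\in[1/4,3/4]$. Flipping coordinate $j$ changes this probability by
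$$\pm a\sin(r^{-1/2})\,z_j\,g_j(z),\qquad g_j(z)=\cos\big((\omega_l\cdot z-\omega_{lj}z_j)/\sqrt r\big),$$
where the sign does not depend on $z$. For Bernoulli laws with parameters in $[1/4,3/4]$, $\mathsf H^2$ is at most a constant times the squared difference of the parameters.

*Two or more stars.* By convexity and subadditivity, the conditional $\mathsf H^2$ summed over $j$ is at most $cU$. Since $L\ge r$,
$$\mathbb E[U\mathbf 1\{U\ge2\}]\le\frac{2k}L\min\Big(1,\frac{2k}L\Big)\le\frac{4k}L\min\Big(1,\frac kr\Big).$$

*Exactly one star.* This has probability at most $2k/L$. Put $g(z)=\cos(\omega_l\cdot z/\sqrt r)$ and $\xi=\mathbb E[z\,g(z)\mid\bar x]$. As $|g_j-g|\le r^{-1/2}$, the conditional $\mathsf H^2$ summed over $j$ is at most $c(|\xi|^2+1)/r$.

The posterior density of $z$ with respect to its prior is at most $3^k$. For every Euclidean unit vector $e$, Jensen's inequality and the sub-Gaussian bound for random signs give
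$$\exp\big(\tfrac14\mathbb E[(e\cdot z)^2\mid\bar x]\big)\le3^k\,\mathbb E\exp\big(\tfrac14(e\cdot z)^2\big)\le3^k\sqrt2 .$$
Taking $e$ parallel to $\xi$ shows that $|\xi|^2\le ck$. Also $|\xi|^2\le r$.

Together, the two cases contribute at most $c(k/L)\min(1,k/r)$. Summing over the contents proves (10).

### Step 3: The learner's local estimates are almost constant

Consider a typical content with origins $x\in[L]^k$, and put $q^+=\mathbb E[p(l)\mid x,\mathcal F]$. We claim that
$$\mathbb E(q^+-1)^2\le c_k\big(r^{-2}\,\mathbb E|v|^2+r^{-3/2}+L^{-1/2}\big). \tag{11}$$

The sequence $x$ meets $\{l,\bar l\}$ with probability at most $2k/L$. Otherwise, $z$ and $\omega_l$ are independent given $(x,\mathcal F)$, and
$$q^+-1=\frac{a\,\mathbb E_z[\psi(z)\,p_z^{\otimes k}(x)]}{f_k(x)},\qquad\psi(z)=\mathbb E\big[\sin(\omega_l\cdot z/\sqrt r)\mid\mathcal F\big].$$
Given $\omega$ and $\mathcal F$, the sequence $x$ has density $f_k\ge2^{-k}$. For independent uniform $z$ and $z'$, we therefore have
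$$\mathbb E(q^+-1)^2\le\frac{2k}L+2^k\,\mathbb E\big[\psi(z)\psi(z')\langle p_z,p_{z'}\rangle^k\big].$$

For fixed $z,z'$, the product $\langle p_z,p_{z'}\rangle$ is an average of $L/2$ independent bounded variables with mean $1+\kappa(z,z')$. Since $|\psi|\le1$, replacing it by its mean costs at most $c_kL^{-1/2}$.

Now expand $(1+\kappa)^k$. Both $\psi$ and $\kappa$ are odd in $z$, so the even powers of $\kappa$ contribute zero. By (8), powers three and higher contribute at most $c_kr^{-3/2}$.

It remains to bound the linear term. The Fourier coefficients of $\psi$ satisfy $\widehat\psi_{\{j\}}=w_{\{j\}}v_j$ and $\sum_S\widehat\psi_S^2\le1$. Hence
$$\mathbb E_{z,z'}[\psi(z)\psi(z')\kappa(z,z')]=a^2\sum_{|S|\text{ odd}}w_S^2\,\widehat\psi_S^2\le r^{-2}|v|^2+r^{-3}.$$
This proves (11).

### Step 4: Conclusion

Charge a price $\theta$ for each stored content. Since a cache holds at most $C$ contents, the Mecke formula shows that every policy satisfies
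$$\bar\mu\,\mathbb E\,h^\pi(G)\le\gamma_c\theta+\mathbb E(\widehat\mu q^+-\theta)_+, \tag{12}$$
where $l$ is now uniform. With $d=|q^+-1|\le1/2$, we have
$$(\widehat\mu q^+-\theta)_+\le(\widehat\mu q^+-\theta)\mathbf 1\{\widehat\mu>\theta\}+\widehat\mu d\,\mathbf 1\{|\widehat\mu-\theta|\le\widehat\mu d\}.$$

Since $\mathbb E[q^+\mid N,\tau]=1$, the first term has mean $\bar\mu h_0-\gamma_c\theta$. The second term vanishes unless $\widehat\mu\le2\theta$, which leaves finitely many values of $N$. Given $N$, the variable $d$ is independent of $\tau$. Lemma 7 with $q=b_0=1$, followed by (11), gives
$$\mathbb E\,h^\pi(G)\le h_0+\frac{c'}r\Big(\frac{\mathbb E|v|^2}r+r^{-1/2}\Big)+c'L^{-1/2}. \tag{13}$$

By (10) and the tail of $N^\circ$,
$$\frac{\mathbb E|v|^2}{r}\le\begin{cases}c\,n\,r^{-1/\beta},&\alpha\ne1/2,\\ c\,n\,r^{-2}\log r,&\alpha=1/2.\end{cases}$$
Take $r=\lceil An^\beta\rceil$ in the first case and $r=\lceil A\sqrt{n\log2n}\,\rceil$ in the second. For a large enough constant $A$, the middle term of (13) is at most half the gain in (9). Thus
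$$\mathbb E\big[h^*(G)-h^\pi(G)\big]\ge c/r-c'\big(L^{-1/2}+C^{-1/2}\big).$$
The supremum over $G$ is at least this average.

Finally, if this choice of $r$ exceeds $L$, the claimed lower bound is nonpositive after enlarging $c'$, and it holds trivially. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Put $K=\lfloor\log n/(4\log B)\rfloor$. Call a content *hot* if it has at least $K$ requests, and *cold* otherwise. Each cache stores hot contents first, and fills any remaining space according to the scores of TP.

Fix a cache. Let $H$ be the number of hot contents, and let $S_{\rm hot}$ and $S_{\rm cold}$ be the sums of the true scores in the two classes. If $H\le C$, reducing the space for cold contents from $C$ to $C-H$ loses at most a fraction $H/C$ of their total score. If $H>C$, the loss is at most $S_{\rm hot}+S_{\rm cold}$. In either case, the loss in stored score is at most
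$$\frac HC\,S_{\rm cold}+\mathbf 1\{H>C\}\,S_{\rm hot}+\sum_{m\text{ cold}}|s_m-\widehat s_m| .$$

The hot and cold contents form independent Poisson processes. By the Mecke formula and Markov's inequality, the first two terms cost at most
$$\mathbb EH/C=\mathbb P(N\ge K)/\gamma_c\le cK^{-1/\alpha}$$
in hit probability.

For the last term, use (7) and the fact that $\widehat q(\cdot\mid x)$ has mean one. For $k<K$, Lemma 6 gives
$$\mathbb E|q-\widehat q|\le\mathbb E\|\widehat f_{k+1}-f_{k+1}\|+\mathbb E\|\widehat f_k-f_k\|\le cKB^{K/2}\big(n^{-1/4}+L^{-\delta/2}\big).$$
This also bounds the cost of the last term in hit probability. As $L\to\infty$, it tends to at most $cn^{-1/8}\log n$, which proves the upper bound.

**Lower bound.** Pair the caches and draw $\omega$ as in Appendix B, now with $r=\lceil n^2\rceil$. Each content draws a uniform *type* $(j,\sigma)\in[r]\times\{\pm1\}$ and receives the profile
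$$p(l)=1+\sigma\omega_{lj}\in\{0,2\}.$$
Define $\theta$ and $h_0$ as before.

Give the learner $\mathcal F$ and the types of all contents. For a typical content with index $j$, its estimate $q^+$ of $p(l)$ equals one unless some content with index $j$ has been requested at $l$ or $\bar l$. For the other contents, this has probability at most $4n\bar\mu T/r$. For the typical content itself, it has conditional probability at most $\min(1,2N/L)$. The argument for (12), together with dominated convergence, gives
$$\mathbb E\,h^\pi(G)\le h_0+\mathbb E\big[\widehat\mu\,|q^+-1|\big]/\bar\mu\le h_0+c/n+o(1).$$

For the oracle, put $K'=\lceil\log_2r\rceil+3$. The first $K'$ origins of a content lie in distinct pairs with probability $1-o(1)$. A wrong index is then consistent with them, for one of its two signs, with probability $2^{1-K'}$. The right index with the wrong sign is never consistent. By a union bound, these origins identify the type with probability at least $3/4-o(1)$. Since $p(l)=0$ with probability $1/2$, the oracle knows that $p(l)=0$ with probability at least $1/4-o(1)$.

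For large $n$, the baseline selects every content with at least $K'$ requests, and $\mathbb P(N\ge K')\le1-\gamma_c$. Let the oracle remove those among them that are known to have $p(l)=0$. This loses no hits. On average, it frees a selection probability of at least $(1/4-o(1))\,\mathbb P(N\ge K')$.

Spend the freed probability on contents chosen at random among those with $\widehat\mu\le\theta$. Each has expected local popularity $\mathbb E[\mu p(l)]\ge\mu_0$. Enforcing the capacity as in (9), we obtain
$$\mathbb E\,h^*(G)\ge h_0+c(\log n)^{-1/\alpha}-o(1).$$
For large $n$, subtracting the learner's bound proves the theorem. ∎
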